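# A Third Atom Breaks Q-Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

C51 learns a categorical distribution of returns by gradient steps on the cross-entropy loss. Whether this update finds an optimal policy, even with a lookup table, has been open since Rowland et al. (2018). We show that the number of atoms decides the question. With two atoms, where cross-entropy is the binary log-loss, the update converges in every finite MDP. With three or more atoms and any positive discount factor, it can oscillate forever in an MDP with one state, two actions and a unique optimal policy. We also show that two-hot value learning can fail with probability one, even with a single action. In both counterexamples, the backup lacks the Hellinger contraction that Ayoub et al. (2024) established for the binary case.

## 1 Introduction

Many reinforcement learning (RL) methods learn values by classification. They fix a grid of possible returns, called *atoms*, predict a softmax distribution over the grid, and train it by cross-entropy against a bootstrapped label. In C51 (Bellemare et al., 2017), the label is a shifted copy of the distribution predicted for the greedy next action. In *two-hot* learning (Schrittwieser et al., 2020; Hafner et al., 2023), a scalar target is split between its two neighboring atoms.

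The most basic guarantee for Q-learning is convergence with a lookup table (Watkins & Dayan, 1992; Tsitsiklis, 1994). Rowland et al. (2018) extended this guarantee to a variant of C51 that averages probability vectors. They asked whether it also holds for the gradient update that C51 uses. Kastner et al. (2025) proved convergence for a preconditioned update. To our knowledge, the question for the original update in control has remained open.

Ayoub et al. (2024) analyze fitted Q-iteration with the binary log-loss. Their key observation is that the Bellman optimality operator contracts the Hellinger distance, which is the distance that log-loss controls. They use it to bound the error of exact regression. We find that the same geometry governs gradient steps: a smooth backup that contracts Hellinger distance has a stable fixed point. Beyond two atoms, the greedy step of C51 is discontinuous in Hellinger distance, and the two-hot backup can expand it.

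We prove three results. *(i)* With two atoms, Q-learning by cross-entropy converges under the usual step-size conditions. *(ii)* With any larger number of atoms, tabular C51 can fail to converge and can choose the wrong action a constant fraction of the time. This answers the control part of the question of Rowland et al. in the negative. *(iii)* Two-hot temporal-difference learning can fail almost surely, from every initialization, in a problem with one state and one action.

## 2 Preliminaries

We consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$ and discount factor $\gamma\in(0,1)$. Taking action $a$ in state $s$ produces a random cost $C$ and a successor $S'\in\mathcal S\cup\{\bot\}$, where $\bot$ ends the episode. We require $C\in[0,1-\gamma]$ if $S'\ne\bot$ and $C\in[0,1]$ if $S'=\bot$. All discounted returns then lie in $[0,1]$, and no target is ever clipped. Reflecting $[0,1]$ gives the formulation with rewards.

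For $f:\mathcal S\times\mathcal A\to[0,1]$, let $f^\wedge(s)=\min_a f(s,a)$ and $f^\wedge(\bot)=0$. The Bellman optimality operator is
$$(\mathcal Tf)(s,a)=\mathbb E[C+\gamma f^\wedge(S')\mid s,a],$$
and its fixed point is $q^\star$. Ayoub et al. (2024) show that for all $f,g\ge0$ and every distribution $\nu$ on state-action pairs, there is a distribution $\nu'$ with $\|\sqrt{\mathcal Tf}-\sqrt{\mathcal Tg}\|_{2,\nu}\le\sqrt\gamma\,\|\sqrt f-\sqrt g\|_{2,\nu'}$. Taking $\nu$ to be a point mass gives
$$\|\sqrt{\mathcal Tf}-\sqrt{\mathcal Tg}\|_\infty\le\sqrt\gamma\,\|\sqrt f-\sqrt g\|_\infty. \tag{1}$$

The $m\ge2$ atoms are $z_i=(i-1)/(m-1)$. A distribution on them is a probability vector $p\in\mathbb R^m$, with mean $\langle z,p\rangle$. The squared Hellinger distance is $h^2(p,p')=\frac12\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. Write $e_i$ for the point mass at $z_i$. The *two-hot encoding* of $y=(1-r)z_i+rz_{i+1}$, where $r\in[0,1]$, is $\Pi(y)=(1-r)e_i+re_{i+1}$. Its mean is $y$.

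## 3 Problem Definition: Tabular Learning by Classification

The learner stores a separate vector of logits $\theta_n(s,a)\in\mathbb R^m$ for each pair. Its predictions are
$$p_n(s,a)=\operatorname{softmax}\theta_n(s,a),\qquad q_n(s,a)=\langle z,p_n(s,a)\rangle.$$
In round $n$, it updates one pair $(S_n,A_n)$ with step size $\alpha_n\in(0,1]$, using a fresh transition $(C_n,S_n')$ from that pair.

**Assumption 3.1 (Step sizes).** The pair and the step size are chosen before the transition is drawn. Almost surely, for every $(s,a)$, the step sizes used at $(s,a)$ have infinite sum and finite sum of squares.

**Research question.** Under these conditions, Rowland et al. (2018) prove convergence of the update $p\leftarrow(1-\alpha)p+\alpha Y$, where $Y$ is the C51 label, whenever the optimal policy is unique. Does convergence survive when this averaging step is replaced by a gradient step on the logits? At the least, does $q_n\to q^\star$?

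**Additional notation.** Let $u$ be the uniform distribution on the atoms, $|\cdot|$ the Euclidean norm, and $Z=\{x\in\mathbb R^m:\sum_i x_i=0\}$. Adding a constant to the logits changes nothing, so we take them to lie in $Z$. The Jacobian of the softmax is $J(p)=\operatorname{diag}(p)-pp^\top$.

## 4 Q-Learning with Cross-Entropy

The gradient of $-\sum_iY_i\log p_i$ with respect to the logits is $p-Y$. This gives Algorithm 1.

> **Algorithm 1: Tabular C51 and two-hot learning**
>
> **Input:** initial logits $\theta_0$.
>
> **For** $n=0,1,\dots$:
> 1. Observe $(S_n,A_n,C_n,S_n')$. If $S_n'=\bot$, set $Y_n=\Pi(C_n)$.
> 2. Otherwise let $a'\in\arg\min_a q_n(S_n',a)$, breaking ties by a fixed rule, and set
>    - **C51:** $Y_n=\sum_i p_{n,i}(S_n',a')\,\Pi(C_n+\gamma z_i)$;
>    - **two-hot:** $Y_n=\Pi(C_n+\gamma q_n(S_n',a'))$.
> 3. Add $\alpha_n(Y_n-p_n(S_n,A_n))$ to the logits of $(S_n,A_n)$.

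Write $\bar Y(p)$ for the table of expected labels when the predictions are $p$. Under either rule, the means of $\bar Y(p)$ are exactly $\mathcal Tq$. Fitting the expected labels exactly would therefore perform value iteration. When $m=2$, the map $\Pi$ is affine and the two rules coincide. Both then take a gradient step on the loss used by Ayoub et al. (2024).

For gradient steps, contraction of the means turns out to be insufficient. The next result identifies a kind of contraction that does give stability.

**Proposition 4.1.** *Let $p^\star=\bar Y(p^\star)$ have full support at every pair, and let $\bar Y$ be continuously differentiable near $p^\star$. Suppose there are weights $\mu(s,a)>0$ and $\lambda\in[0,1)$ such that, for $p$ near $p^\star$,*
$$\sum_{s,a}\mu(s,a)\,h^2\big(\bar Y(p)(s,a),p^\star(s,a)\big)\le\lambda^2\sum_{s,a}\mu(s,a)\,h^2\big(p(s,a),p^\star(s,a)\big).$$
*Then $p^\star$ is locally exponentially stable for the mean flow $\dot\theta=\bar Y(p)-p$.*

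The proof of (1) uses the fact that the greedy step is nonexpansive. With two atoms, actions with close means have close distributions. With three, tied actions can have very different distributions, so a change of greedy action makes the C51 label jump.

The two-hot label does not jump, and its backup is even a $\gamma$-contraction in the 1-Wasserstein distance. It can, however, move mass onto an atom of very small probability, which is a large move in Hellinger distance. Our two counterexamples exploit these two effects.

## 5 Theoretical Results

Our main theorem determines exactly which grid sizes preserve the convergence guarantee of Q-learning.

**Theorem 5.1.** *Fix $\gamma\in(0,1)$ and run Algorithm 1 with C51 labels.*

*(a) If $m=2$, then $q_n\to q^\star$ almost surely under Assumption 3.1, in every MDP and from every initialization.*

*(b) If $m\ge3$, there are a constant $B$ and an MDP with one state, two actions and a unique optimal action for which the following holds. Draw the actions independently and uniformly. Let $(\alpha_n)$ be any deterministic sequence with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Let $\mathcal E$ be the event that $q_n$ does not converge and*
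$$\liminf_{n\to\infty}\frac{\sum_{k<n}\alpha_k\,\mathbb I\{\text{the greedy action in round $k$ is suboptimal}\}}{\sum_{k<n}\alpha_k}\ge\frac25.$$
*Then $\mathbb P(\mathcal E)>0$ for every initialization. If $\theta_0=0$, then $\mathbb P(\mathcal E)\ge1-B\sum_n\alpha_n^2$.*

Part (b) includes the customary choice $m=51$, $\gamma=0.99$. Smaller learning rates do not help: from zero logits, scaling the step sizes down drives the failure probability to one.

For two-hot labels, failure does not require a choice of action.

**Theorem 5.2.** *Suppose $\gamma(m-3)\ge4$. There is an MDP with one state and one action on which Algorithm 1 with two-hot labels satisfies $\mathbb P(q_n\text{ converges})=0$. This holds for every initialization and every schedule $\alpha_n=\alpha(n+1)^{-\omega}$ with $\alpha\in(0,1]$ and $\omega\in(1/2,1]$.*

The proofs are in Appendices B and C.

### 5.1 Proof Sketch

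For Theorem 5.1(a), the limit points of each prediction lie between the lower and upper limits of its expected target, and (1) finishes the argument. Part (b) has three steps.

**Step 1: Two nearly tied actions.** We choose two distributions $\nu^+\ne\nu^-$ with the same mean. For $m=3$, they are $(5,2,2)/9$ and $(4,4,1)/9$. Action $\pm$ usually ends the episode, with a cost drawn approximately from $\nu^\pm$. With a small probability it returns to the state, so both labels depend on the greedy action $\sigma\in\{\pm1\}$.

**Step 2: Linearization.** A switch of $\sigma$ moves the labels in a direction that preserves their means. Averaging would leave the predicted means unchanged. Under cross-entropy, each predicted mean is a sum of two components that relax at different rates, so it moves temporarily. After rescaling, the four components satisfy, up to small errors,
$$\dot\xi_j=\ell_j(\sigma-\xi_j),\qquad \sigma=\operatorname{sign}\big(G(\xi_4-\xi_2)+\xi_1-\xi_3-\beta\big).$$
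Here $\beta>0$ is a small bias that makes action $-$ optimal.

**Step 3: Oscillation.** For large $G$, the first response to a switch favors the newly chosen action. The slowest component, $\xi_1$, eventually dominates and forces the opposite switch. We show that this cycle repeats under all sufficiently small perturbations, and that the trajectory from zero logits enters it.

## 6 Related Works

**Theory of categorical RL.** Bellemare et al. (2017) observed that the distributional optimality operator is discontinuous. Their examples concern exact backups, under which the means still converge. Rowland et al. (2018) analyzed the averaging update and posed the question studied here. Lyle et al. (2019) showed that nonlinear parameterizations can make distributional and scalar updates disagree about the mean. Our construction turns such a temporary disagreement into a permanent oscillation. The closest positive result is the preconditioned method of Kastner et al. (2025). Kaya & Hashemi (2026) give finite-iteration bounds for categorical temporal-difference learning. Thakoor et al. (2022) prove convergence of a cross-entropy update for the discounted visitation distribution of a fixed policy.

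**Loss functions in RL.** Foster & Krishnamurthy (2021), Wang et al. (2023) and Ayoub et al. (2024) use Hellinger distance to establish statistical benefits of log-loss. Farebrother et al. (2024) compare classification losses empirically, including both labels studied here. The statistical analyses assume that the loss is minimized exactly, so our results do not conflict with them.

**Counterexamples to convergence.** The examples of Baird (1995) and Tsitsiklis & Van Roy (1997) share parameters between states, whereas ours share none between pairs. Chen (2026) and Oliviers & Vinnicombe (2026) give tabular counterexamples for Monte Carlo control. Our study of successive switching times follows the classical treatment of relay feedback (Åström, 1995). The proof of Theorem 5.1(a) adapts the shrinking-interval argument of Tsitsiklis (1994).

## 7 Conclusions

Tabular C51 inherits the convergence guarantee of Q-learning if and only if it has two atoms. This gives a reason, separate from sample efficiency, to prefer the binary log-loss.

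Our negative results are worst-case statements about plain gradient steps without a target network. The MDP of Theorem 5.1(b) has a small action gap, its constants are not explicit, and we have not measured how often such oscillations occur in practice. We do not address policy evaluation with C51 labels. It would also be useful to know whether Gaussian label smoothing, which avoids the abrupt transfer of mass used in Theorem 5.2, restores convergence.

---

## A Preliminary results

### A.1 Geometry of the softmax

The softmax is 1-Lipschitz. For $x\in Z$, we have $x^\top J(p)x=\sum_i p_i(x_i-\langle p,x\rangle)^2\ge(\min_i p_i)|x|^2$. Hence, on any bounded subset of $Z$, there is $c>0$ with
$$\langle\theta-\theta',\operatorname{softmax}\theta-\operatorname{softmax}\theta'\rangle\ge c\,|\theta-\theta'|^2. \tag{2}$$

*Proof of Proposition 4.1.* Define $\langle x,y\rangle_\star=\sum_{s,a}\mu(s,a)\sum_i x_i(s,a)y_i(s,a)/p_i^\star(s,a)$. The weighted squared Hellinger distance between $p^\star+x$ and $p^\star$ is $\frac18\|x\|_\star^2+o(|x|^2)$. The derivative $H$ of $\bar Y$ at $p^\star$ therefore satisfies $\|Hx\|_\star\le\lambda\|x\|_\star$.

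The linearized flow is $\dot\vartheta=Hx-x$, where $x=J(p^\star)\vartheta$ at each pair. At each pair, $x_i/p_i^\star$ differs from $\vartheta_i$ by a constant, and $Hx-x\in Z$. Thus
$$\frac{d}{dt}\,\frac12\sum_{s,a}\mu(s,a)|\vartheta(s,a)|^2=\langle x,Hx-x\rangle_\star\le-(1-\lambda)\|x\|_\star^2.$$
Since $J(p^\star)$ is invertible on $Z$, the linearization is exponentially stable. ∎

Both counterexamples use distributions that are uniform except at one atom $k$. For $x\in Z$, split its mean into the two parts
$$\phi_k(x)=\frac{m}{m-1}\Big(z_k-\frac12\Big)x_k,\qquad \chi_k(x)=\langle z,x\rangle-\phi_k(x).$$

**Lemma A.1.** *Let $\nu=u+r(e_k-u)$ with $-1/(m-1)<r<1$, and let $\Lambda(r)=(1-r)(1+(m-1)r)/m$. Then $J(\nu)(e_k-u)=\Lambda(r)(e_k-u)$, and for $x\in Z$,*
$$\phi_k(J(\nu)x)=\Lambda(r)\,\phi_k(x),\qquad \chi_k(J(\nu)x)=\frac{1-r}{m}\,\chi_k(x).$$

*Proof.* We have $J(\nu)u=0$ and $J(\nu)e_k=\nu_k(e_k-\nu)=\Lambda(r)(e_k-u)$. Write $x=\frac{m}{m-1}x_k(e_k-u)+y$, where $y\in Z$ and $y_k=0$. Then $J(\nu)y=\frac{1-r}{m}y$. The inner products of $z$ with the two summands are $\phi_k(x)$ and $\chi_k(x)$. ∎

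### A.2 Removing the noise

Fix a pair and omit it from the notation. Let $\hat\alpha_n=\alpha_n$ when that pair is updated and $\hat\alpha_n=0$ otherwise, and let $\bar Y_n$ be its expected label. Under Assumption 3.1, the martingale $\sum_n\hat\alpha_n(Y_n-\bar Y_n)$ converges almost surely. Define $\tilde\theta_n=\theta_n+\sum_{k\ge n}\hat\alpha_k(Y_k-\bar Y_k)$. Then
$$\tilde\theta_n-\theta_n\to0,\qquad \tilde\theta_{n+1}=\tilde\theta_n+\hat\alpha_n(\bar Y_n-p_n). \tag{3}$$

**Lemma A.2.** *Let $(x_n)$ be real numbers with $x_{n+1}-x_n\to0$, and let $c>0$. Suppose that for all large $n$, $x_n\ge r$ implies $x_{n+1}\le x_n-c\hat\alpha_n$. Then $\limsup x_n\le r$.*

*Proof.* Since $\sum\hat\alpha_n=\infty$, the sequence is below $r$ infinitely often. Each late excursion above $r$ begins at most one increment above $r$ and is nonincreasing. ∎

**Lemma A.3.** *Almost surely, if $\bar Y_n$ converges to a distribution $\nu$ with full support, then $p_n\to\nu$.*

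*Proof.* Let $\theta^\nu\in Z$ be the logits of $\nu$, and fix $r>0$. The softmax is the gradient of a convex function. Hence $\langle\theta-\theta^\nu,\operatorname{softmax}\theta-\nu\rangle/|\theta-\theta^\nu|$ is nondecreasing along rays from $\theta^\nu$. By (2), it is at least some $c_r>0$ whenever $|\theta-\theta^\nu|\ge r$.

Put $x_n=|\tilde\theta_n-\theta^\nu|$. For large $n$ with $x_n\ge r$, equation (3) gives
$$x_{n+1}^2\le x_n^2-2\hat\alpha_nx_n(c_r-o(1))+2\hat\alpha_n^2\le(x_n-c_r\hat\alpha_n/2)^2.$$
Apply Lemma A.2 and let $r\downarrow0$. ∎

## B Proof of Theorem 5.1

*Proof of part (a).* Fix a pair and let $y_n=(\mathcal Tq_n)(s,a)$. By (3), the difference $x_n=\tilde\theta_{n,2}-\tilde\theta_{n,1}$ satisfies
$$x_{n+1}=x_n+2\hat\alpha_n\big(y_n-q_n(s,a)\big),\qquad q_n(s,a)=(1+e^{-x_n})^{-1}+o(1).$$
If $\limsup y_n<b<1$, Lemma A.2 with $r=\log\frac b{1-b}$ gives $\limsup q_n(s,a)\le b$. Together with the symmetric argument, this shows that all limit points of $q_n(s,a)$ lie in $[\liminf y_n,\limsup y_n]$. By (1),
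$$\limsup_n\|\sqrt{q_n}-\sqrt{q^\star}\|_\infty\le\limsup_n\|\sqrt{\mathcal Tq_n}-\sqrt{q^\star}\|_\infty\le\sqrt\gamma\,\limsup_n\|\sqrt{q_n}-\sqrt{q^\star}\|_\infty.$$
The left side is finite, so it is zero. (The classical sup-norm contraction would also suffice for this last step.) ∎

For part (b), we define the MDP, state two propositions, and deduce the theorem from them. The propositions are proved in Sections B.1 and B.2.

**The MDP.** Fix $m\ge3$. The actions are $+$ and $-$, which we identify with $\pm1$ and write as superscripts. Set
$$\nu^+=u+\tfrac1m(e_1-u),\qquad \nu^-=u-\tfrac1m(e_m-u),\qquad \bar\nu=\tfrac12(\nu^++\nu^-),\qquad v=\tfrac12(\nu^+-\nu^-).$$
Both $\nu^\pm$ have full support and mean $\mu_0=\frac{m-1}{2m}$. Also, $\langle z,v\rangle=0$ and $v_1=v_m=\frac{m-2}{2m^2}$.

Let $c^+=(1-\gamma)z_2$ and $c^-=(1-\gamma)z_{m-1}$. Define the linear maps $M^\pm p=\sum_i p_i\Pi(c^\pm+\gamma z_i)$. They preserve total mass and satisfy
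$$(M^+p)_1=\gamma p_1,\qquad (M^-p)_m=\gamma p_m,\qquad \langle z,M^\pm v\rangle=0.$$
With $\kappa=\frac{\gamma(m-2)}{4m(m-1)}>0$, it follows that
$$-\phi_1(M^+v)=\chi_1(M^+v)=\phi_m(M^-v)=-\chi_m(M^-v)=\kappa. \tag{4}$$

The MDP has parameters $G\ge1$, $\beta\in(0,1]$ and $\varepsilon>0$. Put $\varepsilon^+=G\varepsilon$, $\varepsilon^-=\varepsilon$, and
$$\hat\nu^+=\nu^+,\qquad \hat\nu^-=\nu^--2\kappa\beta\varepsilon(e_m-u),\qquad \tau^\pm=\hat\nu^\pm-\varepsilon^\pm M^\pm\bar\nu.$$
For small $\varepsilon$, the entries of $\tau^\pm$ are positive and sum to $1-\varepsilon^\pm$. Action $a$ ends the episode with cost $z_i$ with probability $\tau_i^a$. With the remaining probability $\varepsilon^a$, it incurs cost $c^a$ and returns to the state.

If $\sigma$ is the greedy action, the expected labels are
$$\bar Y^a(p)=\hat\nu^a+\varepsilon^aM^a(p^\sigma-\bar\nu). \tag{5}$$
Taking means and solving the Bellman equation gives $q^{\star,-}=\mu_0-\Delta$ and $q^{\star,+}=\mu_0-\gamma G\varepsilon\Delta$, where $\Delta=\kappa\beta\varepsilon/(1-\gamma\varepsilon)$. Since $G\varepsilon<1$, action $-$ is uniquely optimal.

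**The switching system.** Lemma A.1 supplies the four rates
$$\ell_1=\Lambda(-\tfrac1m)=\frac{m+1}{m^3},\quad \ell_2=\frac{m-1}{m^2},\quad \ell_3=\frac{m+1}{m^2},\quad \ell_4=\Lambda(\tfrac1m)=\frac{(m-1)(2m-1)}{m^3}.$$
For $m\ge3$, they satisfy $0<\ell_1<\ell_2<\min(\ell_3,\ell_4)$. Let
$$\Phi(\xi)=G(\xi_4-\xi_2)+\xi_1-\xi_3.$$
A *$(b,\delta)$-solution* consists of a locally Lipschitz path $\xi$ in $\mathbb R^4$ and a measurable signal $\sigma\in\{\pm1\}$, defined on a half-line, such that

- $|\dot\xi_j-\ell_j(\sigma-\xi_j)|\le\delta$ almost everywhere, for each $j$;
- $\sigma=\operatorname{sign}(\Phi(\xi)-b)$ whenever $|\Phi(\xi)-b|\ge\delta$.

**Proposition B.1.** *There is $G\ge1$ such that, for every $R>0$, there are $K>0$ and $0<\delta\le\beta\le1$ with the following property. Along every $(\beta,\delta)$-solution that starts within sup-distance $R$ of $(K,0,0,0)$, the function $\Phi(\xi)$ takes both values $\pm4\beta$ at arbitrarily late times. Moreover, the set of times with $\sigma=1$ has lower density at least $2/5$.*

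To relate this system to the algorithm, let $\sigma_n$ be the greedy action in round $n$ and let $t_n=\frac12\sum_{k<n}\alpha_k$. Because actions are drawn uniformly,
$$\theta_n=\theta_0+\sum_{k<n}\frac{\alpha_k}{2}\big(\bar Y(p_k)-p_k\big)+N_n,$$
where $N_n$ is a martingale with $\mathbb E|N_n|^2\le2\sum_k\alpha_k^2$.

**Proposition B.2.** *For each $G\ge1$, there is $R>0$ such that the following holds for all $K,\delta>0$ and $\beta\in(0,1]$, provided $\varepsilon$ is sufficiently small. On the event*
$$|\theta_0|\le\varepsilon^2,\qquad \sup_n\alpha_n\le\varepsilon^2,\qquad \sup_n|N_n|\le\varepsilon^2, \tag{6}$$
*there is a $(\beta,\delta)$-solution on some half-line $[t_\varepsilon,\infty)$ that starts within sup-distance $R$ of $(K,0,0,0)$. For $t\ge t_\varepsilon$ in $[t_n,t_{n+1})$, it satisfies*
$$\sigma(t)=\sigma_n,\qquad \Big|\frac{q_n^--q_n^+}{\kappa\varepsilon}-\big(\Phi(\xi(t))-\beta\big)\Big|<\delta. \tag{7}$$

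*Proof of part (b).* Choose $G$, then $R$, then $(K,\beta,\delta)$, and finally $\varepsilon$, as in the two propositions. On the event (6), equation (7) shows that $q_n^--q_n^+$ is infinitely often above $\kappa\beta\varepsilon$ and infinitely often below $-\kappa\beta\varepsilon$. The density bound in Proposition B.1 is the weighted frequency bound in the theorem. Thus (6) implies $\mathcal E$.

Let $B=2\varepsilon^{-4}$ and $\theta_0=0$. We may assume $B\sum\alpha_n^2<1$, which gives $\sup\alpha_n\le\varepsilon^2$. By Doob's inequality, (6) has probability at least $1-B\sum\alpha_n^2$.

Now take any initialization and any admissible schedule. Consider an auxiliary run in which every transition terminates with a cost that is uniform on the atoms. By Lemma A.3, its logits tend to zero almost surely. Hence there are a round $n_0$ with $B\sum_{n\ge n_0}\alpha_n^2<1$ and a finite sequence of actions and terminal costs that produces $|\theta_{n_0}|\le\varepsilon^2$. This sequence has positive probability in our MDP, because all entries of $\tau^\pm$ are positive. Conditionally on it, the run restarted at $n_0$ satisfies (6) with positive probability. Finitely many rounds do not affect $\mathcal E$, so $\mathbb P(\mathcal E)>0$. ∎

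### B.1 A robust oscillation: Proof of Proposition B.1

Write $\mathbf1=(1,1,1,1)$, and define
$$\Gamma=\Phi(\ell_1,\dots,\ell_4),\qquad D(\xi)=\Phi\big((\ell_j(1-\xi_j))_{j\le4}\big).$$
Take $G$ large enough that $\Gamma>0$. Along a $(b,\delta)$-solution,
$$\frac d{dt}\Phi(\xi)=D(\xi)-(1-\sigma)\Gamma+O(\delta). \tag{8}$$
For $d\in\mathbb R^4$, let $\zeta_j(t)=1-d_je^{-\ell_jt}$ be the unperturbed path with $\sigma=1$. Put $f_d(t)=\Phi(\zeta(t))$, so that $f_d'=D(\zeta)$.

The first lemma shows that a perturbed solution crosses the threshold wherever the unperturbed path crosses it transversally.

**Lemma B.3.** *Suppose that, for some $t^\star>0$, we have $f_d>b$ on $(0,t^\star)$, $f_d(t^\star)=b$ and $f_d'(t^\star)<0$. Suppose also that $f_d(0)>b$ or $f_d'(0)>0$. Let $(\xi^k,\sigma^k)$ be $(b,\delta_k)$-solutions with $\delta_k\to0$, $\xi^k(0)\to\zeta(0)$ and $\Phi(\xi^k(0))\ge b+2\delta_k$. Then, for large $k$, there are times $s_k<s_k'$, both tending to $t^\star$, such that*
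$$\sigma^k=1\text{ on }[0,s_k],\qquad \Phi(\xi^k(s_k'))=b-2\delta_k,\qquad \xi^k(s_k')\to\zeta(t^\star).$$

*Proof.* The paths are uniformly bounded and uniformly Lipschitz. Let $s_k$ be the first time at which $\Phi(\xi^k)=b+\delta_k$, or infinity if there is none. Until that time $\sigma^k=1$, so variation of constants gives $\sup_{t\le s_k}|\xi^k(t)-\zeta(t)|\to0$. Since $f_d<b$ just after $t^\star$, we have $\limsup s_k\le t^\star$. Every limit point $s$ of $(s_k)$ satisfies $f_d(s)=b$, so it is $0$ or $t^\star$.

A limit point at $0$ would force $f_d(0)=b$ and hence $D(\zeta(0))>0$. By (8), $\Phi(\xi^k)$ would then increase on $[0,s_k]$ along a subsequence. This contradicts its values at the endpoints. Therefore $s_k\to t^\star$.

By continuity of $D$, there is $r>0$ such that, for large $k$, the right side of (8) is at most $f_d'(t^\star)/2$ on $[s_k,s_k+r]$. This holds for either value of $\sigma^k$, because $\Gamma>0$. Thus $\Phi(\xi^k)$ reaches $b-2\delta_k$ within a further time $O(\delta_k)$. ∎

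For a $(0,\eta)$-solution and $a\in\{\pm1\}$, call $t$ a *launch of sign $a$* if
$$a\,\Phi(\xi(t))=2\eta\qquad\text{and}\qquad \mathbf1-a\,\xi(t)\in[1,3]^4.$$

**Lemma B.4.** *For sufficiently large $G$, there are $L,\eta_0>0$ such that the following holds for every $(0,\eta)$-solution with $0<\eta\le\eta_0$. If $t$ is a launch of sign $a$, then $\sigma=a$ on $[t,t+4L]$, and there is a launch of sign $-a$ in $(t+4L,t+5L)$.*

*Proof.* Let $\mathcal K=\{d\in[1,3]^4:f_d(0)=0\}$. For $d\in\mathcal K$, we have $Gd_2=Gd_4+d_1-d_3$, so
$$f_d(t)=Gd_4(e^{-\ell_2t}-e^{-\ell_4t})+(d_1-d_3)e^{-\ell_2t}+d_3e^{-\ell_3t}-d_1e^{-\ell_1t}.$$
Set $L=\frac{2\log G}{9(\ell_2-\ell_1)}$. As $G\to\infty$, uniformly over $d\in\mathcal K$,
$$\begin{aligned}
f_d'(0)&=Gd_4(\ell_4-\ell_2)+O(1),\\
e^{4L\ell_1}f_d(4L)&=d_4G^{1/9}(1-o(1))-d_1+o(1),\\
e^{5L\ell_1}f_d(5L)&=d_4G^{-1/9}(1-o(1))-d_1+o(1).
\end{aligned}$$
Fix $G$ so large that $f_d'(0)>0$ and $f_d(4L)>0>f_d(5L)$ on $\mathcal K$, and that $3e^{-4L\ell_1}\le1/2$.

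By Rolle's theorem, a nonzero combination of at most four real exponentials has at most three real zeros, counted with multiplicity. One zero of $f_d$ is at $0$. The signs above give an even number of zeros in $(0,4L)$ and an odd number in $(4L,5L)$. These numbers must be zero and one. The first positive zero $t^\star$ is therefore simple and lies in $(4L,5L)$. Moreover,
$$1+\zeta_j(t^\star)=2-d_je^{-\ell_jt^\star}\in[3/2,2]. \tag{9}$$

Suppose the lemma fails along a sequence $\eta_k\to0$. By shifting time and using the symmetry $(\xi,\sigma)\mapsto(-\xi,-\sigma)$, we may take $t=0$ and $a=1$. Along a subsequence, $\mathbf1-\xi^k(0)\to d\in\mathcal K$. Apply Lemma B.3 with $b=0$. For large $k$, it gives $4L<s_k<s_k'<5L$, and (9) shows that $s_k'$ is a launch of sign $-1$. This is a contradiction. ∎

*Proof of Proposition B.1.* Fix $G,L,\eta_0$ from Lemma B.4. If $\delta\le\beta$, every $(\beta,\delta)$-solution is also a $(0,2\beta)$-solution. We show that it has a first launch, with $\eta=2\beta$.

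*Choice of $K$.* Let $\zeta(0)$ be within sup-distance $R$ of $(K,0,0,0)$. Then $W=-d_1\ge K-R-1$, while $|d_j|\le R+1$ for $j\ge2$. Since $\ell_1$ is the smallest rate, we can choose $K$ so large that $W>2$ and, for all $t\ge0$,
$$f_d(t)\ge\tfrac12We^{-\ell_1t},\qquad f_d'(t)<0,\qquad \|\zeta(t)-\mathbf1\|_\infty=We^{-\ell_1t}.$$
Also $f_d(t)\to0$. Hence $f_d$ crosses each level $\beta\in(0,1]$ transversally, at a point where $\|\zeta-\mathbf1\|_\infty\le2\beta$.

*Choice of $\beta$.* Since $D(\mathbf1)=0$, there is $r\in(0,1]$ such that $D\le\Gamma/2$ on the box $\|\xi-\mathbf1\|_\infty\le r$. In this box, when $\delta\le1$, each coordinate of a solution moves at speed at most $V=3\max_j\ell_j+1$. Choose $\beta\le\min(1,\eta_0/2)$ with $3\beta+5\beta V/\Gamma<r$.

*Choice of $\delta$.* The set of initial points is compact, so Lemma B.3 applies by the subsequence argument used above, now with $b=\beta$. For all small $\delta$, every solution under consideration therefore reaches a point with $\Phi(\xi)=\beta-2\delta$ and $\|\xi-\mathbf1\|_\infty\le3\beta$. Take such a $\delta\le\beta$ for which the error term in (8) is at most $\Gamma/2$.

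From that point, as long as the path stays in the box, we have $\sigma=-1$ and $\frac d{dt}\Phi(\xi)\le-\Gamma$. By the choice of $\beta$, the path cannot leave the box within time $5\beta/\Gamma$. It therefore reaches $\Phi(\xi)=-4\beta$ inside the box, which is a launch of sign $-1$.

Lemma B.4 now gives infinitely many launches of alternating signs. Consecutive launches of sign $1$ are less than $10L$ apart, and $\sigma=1$ for time $4L$ after each of them. Both claims follow. ∎

### B.2 From the algorithm to the switching system: Proof of Proposition B.2

Work on the event (6). Define $\bar\theta$ by $\bar\theta(0)=0$ and $\dot{\bar\theta}=\bar Y(p_n)-p_n$ on $[t_n,t_{n+1})$. On the same interval, put $\sigma(t)=\sigma_n$. Writing $\bar p=\operatorname{softmax}\bar\theta$, we have
$$|\bar p(t)-p_n|\le|\bar\theta(t)-\theta_n|\le3\varepsilon^2. \tag{10}$$

*The initial transient.* Let $\theta_\circ^\pm$ solve $\dot\theta_\circ^\pm=\nu^\pm-\operatorname{softmax}\theta_\circ^\pm$ from zero. By Lemma A.1, the corresponding distributions are $u+r^+(t)(e_1-u)$ and $u+r^-(t)(e_m-u)$, where
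$$\dot r^\pm=\Lambda(r^\pm)\big(\pm\tfrac1m-r^\pm\big),\qquad r^\pm(0)=0.$$
The gaps $\frac1m-r^+$ and $r^-+\frac1m$ are positive and decrease to zero. Their logarithms are $-(\ell_4+o(1))t$ and $-(\ell_1+o(1))t$, respectively.

By (5) and (10), $\bar\theta^\pm$ solves the same equation as $\theta_\circ^\pm$ with an additional forcing term of size $O(\varepsilon)$. The paths $\theta_\circ^\pm$ are bounded. Thus, while $E=|\bar\theta^\pm-\theta_\circ^\pm|\le1$, inequality (2) gives $\frac12\frac d{dt}E^2\le-cE^2+O(\varepsilon)E$. For small $\varepsilon$, it follows that
$$\sup_{t\ge0}|\bar\theta^\pm(t)-\theta_\circ^\pm(t)|\le C_0\varepsilon, \tag{11}$$
where $C_0$ depends only on $m,\gamma,G$. This bound holds whatever the greedy actions are.

Put $x^\pm=\bar p^\pm-\hat\nu^\pm$ and define
$$\xi_1=\frac{\phi_m(x^-)}{\kappa\varepsilon},\qquad \xi_2=\frac{\chi_1(x^+)}{G\kappa\varepsilon},\qquad \xi_3=-\frac{\chi_m(x^-)}{\kappa\varepsilon},\qquad \xi_4=-\frac{\phi_1(x^+)}{G\kappa\varepsilon}.$$
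Let $t_\varepsilon$ be the time at which $r^-+\frac1m=2K\kappa\varepsilon$. Since $\ell_4>\ell_1$, we have $\frac1m-r^+(t_\varepsilon)=o(\varepsilon)$. Also, $\phi_m(e_m-u)=1/2$. By (11), for small $\varepsilon$ the point $\xi(t_\varepsilon)$ lies within sup-distance $R$ of $(K,0,0,0)$, where $R$ depends only on $m,\gamma,G$.

*Linearization.* From here on, implied constants may also depend on $K$. For all $t\ge t_\varepsilon$, equation (11) gives $x^\pm=O(\varepsilon)$. In particular, $p_n^\sigma-\bar\nu=\sigma v+O(\varepsilon)$ and $J(\bar p^a)=J(\nu^a)+O(\varepsilon)$. Combining these estimates with (5) and (10) yields
$$\dot x^a=J(\bar p^a)\,\dot{\bar\theta}^a=J(\nu^a)\big(\sigma\varepsilon^aM^av-x^a\big)+O(\varepsilon^2).$$
Lemma A.1 and (4) then give
$$\dot\xi_j=\ell_j(\sigma-\xi_j)+O(\varepsilon),\qquad j=1,\dots,4.$$

Finally, $\langle z,\bar p^--\bar p^+\rangle=\kappa\varepsilon(\Phi(\xi)-\beta)$ exactly. Together with (10), this proves (7) for small $\varepsilon$. Since $\sigma_n=\operatorname{sign}(q_n^--q_n^+)$ whenever the two values differ, (7) also gives the required switching rule. ∎

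## C Proof of Theorem 5.2

We use the following form of Theorem 1 of Pemantle (1990).

**Theorem C.1.** *Let $\theta_{n+1}=\theta_n+\alpha_n(F(\theta_n)+U_n)$ in a Euclidean space, where $\alpha_n\asymp n^{-\omega}$ and $\omega\in(1/2,1]$. Suppose $F(\theta^\star)=0$, $F$ is $C^2$ near $\theta^\star$, and its Jacobian at $\theta^\star$ has an eigenvalue with positive real part. Suppose the $U_n$ are uniformly bounded martingale differences and that, for some $c>0$, $\mathbb E[\langle U_n,w\rangle^+\mid\text{past}]\ge c$ for every unit vector $w$. Then $\mathbb P(\theta_n\to\theta^\star)=0$.*

**The MDP.** For $\rho\in[\frac{m-1}m,1)$, set
$$\nu=u+\rho(e_2-u),\qquad \ell=\frac{1-\rho}m,\qquad y=(1-\ell)z_2+\ell z_3,\qquad c=y-\gamma\langle z,\nu\rangle.$$
As $\rho\uparrow1$, we have $c\to(1-\gamma)z_2$. Fix $\rho$ so that $c\in(0,1-\gamma)$. The vector
$$\tau=\nu-\rho\,\Pi(y)=(1-\rho)u+\rho\ell(e_2-e_3)$$
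has positive entries that sum to $1-\rho$. The only action ends the episode with cost $z_i$ with probability $\tau_i$. With probability $\rho$, it incurs cost $c$ and returns to the state. Thus
$$\bar Y(p)=\tau+\rho\,\Pi(c+\gamma\langle z,p\rangle),\qquad \bar Y(\nu)=\nu,\qquad q^\star=\langle z,\nu\rangle.$$

**Instability.** Since $z_2<y<z_3$, the map $\bar Y$ is affine near $\nu$. Its derivative is
$$Hx=\langle z,x\rangle\,w_0,\qquad w_0=\rho\gamma(m-1)(e_3-e_2).$$
Let $\theta^\star\in Z$ be the logits of $\nu$, and let $F(\theta)=\bar Y(\operatorname{softmax}\theta)-\operatorname{softmax}\theta$. On $Z$, the Jacobian of $F$ at $\theta^\star$ is $(H-I)J(\nu)$, which is similar to $J(\nu)(H-I)$.

By the choice of $\rho$ and the hypothesis $\gamma(m-3)\ge4$,
$$g:=\phi_2(w_0)=\frac{\rho\gamma m(m-3)}{2(m-1)}\ge2,\qquad \chi_2(w_0)=\rho\gamma-g,\qquad \Lambda(\rho)=(1+(m-1)\rho)\,\ell\ge3\ell.$$
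The functionals $\phi_2$ and $\chi_2$ are linearly independent on $Z$, as evaluation at $e_2-u$ and $e_4-e_3$ shows. By Lemma A.1, the map $J(\nu)(H-I)$ acts on the coordinates $(\phi_2,\chi_2)$ through the matrix
$$\begin{pmatrix}\Lambda(\rho)(g-1)&\Lambda(\rho)\,g\\ \ell(\rho\gamma-g)&\ell(\rho\gamma-g-1)\end{pmatrix}.$$
Its trace is at least $\ell(2g-4+\rho\gamma)>0$. Its eigenvalues are eigenvalues of the Jacobian, so the Jacobian has an eigenvalue with positive real part.

**Noise.** Let $U_n=Y_n-\bar Y(p_n)$. The label equals $e_i$ with conditional probability at least $\tau_i$. For every unit vector $w\in Z$,
$$\mathbb E[\langle U_n,w\rangle^+\mid\text{past}]=\tfrac12\,\mathbb E[|\langle U_n,w\rangle|\mid\text{past}]\ge\tfrac12(\min_i\tau_i)(\max_i w_i-\min_i w_i)\ge\frac{\min_i\tau_i}{2\sqrt m}.$$
Theorem C.1 therefore gives $\mathbb P(\theta_n\to\theta^\star)=0$.

**Nonconvergence of the values.** Suppose $q_n\to q_\infty$. The expected labels then converge to $\tau+\rho\,\Pi(c+\gamma q_\infty)$, which has full support. By Lemma A.3, outside a null set, $p_n$ has the same limit. Taking means gives $q_\infty=\mathcal Tq_\infty$, so $q_\infty=q^\star$. The limit of $p_n$ is then $\nu$, and hence $\theta_n\to\theta^\star$. This event has probability zero. ∎
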